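# A Short Convergence Proof for the Feasible SQP Method of Panier and Tits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panier and Tits gave a successive quadratic programming (SQP) method whose iterates are feasible and have decreasing objective values. They proved that it is globally and two-step superlinearly convergent. We give a short, self-contained proof of both results for the unmodified algorithm. The global result assumes, as theirs does, continuously differentiable data, independent active gradients and a suitable fallback direction. For the rate we also assume twice differentiable data with continuous second derivatives, an accumulation point satisfying second order sufficiency with strict complementarity, and bounded Hessian approximations that are asymptotically exact on the tangent space. The idea is to measure the error by the slack in the active constraints plus the *squared* distance to the solution. A single limit computation shows that this quantity decreases superlinearly at every step. Acceptance of the SQP direction, the unit stepsize, convergence of the whole sequence and the two-step rate all follow from that computation.

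**Key words.** constrained optimization, feasible iterates, successive quadratic programming, Maratos effect, superlinear convergence

**AMS(MOS) subject classifications.** 90C30, 65K10

## 1. Introduction

In many design problems an iterate is of use only if it satisfies the constraints. For the problem

$$
(\mathrm P)\qquad \min f(x)\quad\text{s.t. } x\in X=\{x\in\mathbb R^n:\ g_j(x)\le 0,\ j=1,\dots,m\},
$$

Panier and Tits [11] showed that feasibility and descent at every iteration are compatible with fast convergence. Their method tilts the SQP direction into the feasible set, following an idea of Herskovits [8], and searches along an arc, following Mayne and Polak [10]. Their main results are that accumulation points are Kuhn–Tucker points [11, Thm. 3.3] and that, under second order assumptions, convergence is two-step superlinear [11, Thm. 4.9]. Later variants of the method are analyzed in [12] and [9].

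The proof of the rate in [11] has four stages.

1. Convergence of the whole sequence is deduced from the isolation of the Kuhn–Tucker point and the vanishing of the steps.
2. The subproblems are analyzed by means of Robinson's perturbation theorem [14].
3. Descent and the unit stepsize are obtained by decomposing the direction and expanding the objective and the constraints along the corrected step.
4. For the rate itself, the reader is referred to the proof of a theorem of Powell [13, Thm. 1].

The difficulty is that the Hessian is approximated only on the tangent space. An SQP step then need not reduce the distance to the solution superlinearly, as examples of Byrd [3] and Yuan [15] show.

This difficulty disappears if the error at a feasible point $x$ is measured by

$$
\sigma(x)=-\sum_j\mu_j^*g_j(x)+|x-x^*|^2,
$$

where $x^*$ is the solution and $\mu^*$ its multiplier. The normal component of $x-x^*$ is $O(\sigma(x))$, which is negligible on the scale $\sqrt{\sigma(x)}$. On that scale the error is tangential, the Hessian approximation is exact, and the step cancels the error. The next point is then so good that the line search may treat it as if it were $x^*$. Moreover, the contraction of $\sigma$ keeps the iterates near $x^*$. Thus one computation replaces stages 1, 3 and 4, while stage 2 reduces to inverting one matrix. No result from the optimization literature is used in the proofs.

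The argument also needs less than [11]. Two continuous derivatives suffice instead of three, the Hessian approximations need not converge, and requirement R2 of [11] on the fallback direction is dropped. Under the same assumptions it shows that the objective values converge superlinearly in one step.

Several ingredients have precedents. Deducing the unit stepsize from the quality of the step goes back to Dennis and Moré [6] in the unconstrained case; see also Bonnans [1] and Facchinei [7]. Comparing a merit function with a constraint residual plus a squared distance is familiar from exact penalty methods, for example [5]. Normalizing a sequence and passing to a limiting tangent direction is the usual way to prove second order sufficiency [2]. Byrd [4] recovers a one-step rate for related methods by looking at an intermediate sequence. What we add is the use of $\sigma$ to obtain all the local conclusions at once. The global argument is the standard one of [11], in condensed form.

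We recall the algorithm in § 2, prove global convergence in § 3, and establish the rate in § 4.

## 2. The algorithm

The following hypotheses are in force throughout.

**H1.** $X\neq\emptyset$.

**H2.** The functions $f,g_1,\dots,g_m$ are continuously differentiable.

Norms are Euclidean, $I(x)=\{j: g_j(x)=0\}$, and the matrices $H_k$ are symmetric but may be indefinite. For $\eta\ge0$, consider the quadratic program

$$
\mathrm{QP}_k(\eta)\qquad \min\ \tfrac12\langle d,H_kd\rangle+\langle\nabla f(x_k),d\rangle\quad\text{s.t. } g_j(x_k)+\langle\nabla g_j(x_k),d\rangle\le-\eta,\quad j=1,\dots,m.
$$

**Algorithm A** [11].

*Parameters.* $M>0$, $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\nu>2$, $\kappa>2$, $\tau\in(2,3)$.

*Step 0. Initialization.* Choose $x_0\in X$ and $H_0$, and set $k=0$.

*Step 1. Search direction.*

(i) Let $d_k^0$ be a least norm Kuhn–Tucker point of $\mathrm{QP}_k(0)$. Go to (iv) unless it exists and satisfies $|d_k^0|\le M$ and $|H_kd_k^0|\le|d_k^0|^{1/2}$. Stop if $d_k^0=0$.

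(ii) Let $d_k$ be a least norm Kuhn–Tucker point of $\mathrm{QP}_k(|d_k^0|^\nu)$, let $I_k$ index the constraints of this program that are active at $d_k$, and put $\theta_k=\langle\nabla f(x_k),d_k\rangle$. Go to (iv) unless $d_k$ exists and satisfies $|d_k|\le M$ and $\theta_k\le-\max(|d_k^0|,|d_k|)^\kappa$.

(iii) Let $\tilde d_k$ be the least norm solution $d$ of
$$
g_j(x_k+d_k)+\langle\nabla g_j(x_k),d\rangle=-|d_k^0|^\tau,\qquad j\in I_k .
$$
If there is no solution, or if $|\tilde d_k|>|d_k|$, take $\tilde d_k=0$. Go to Step 2.

(iv) Take a first order direction $d_k$, subject to R1 and R1′ below. Put $\theta_k=\langle\nabla f(x_k),d_k\rangle$ and $\tilde d_k=0$.

*Step 2. Line search.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$
f(x_k+td_k+t^2\tilde d_k)\le f(x_k)+\alpha t\theta_k, \tag{2.1}
$$
$$
x_k+td_k+t^2\tilde d_k\in X. \tag{2.2}
$$

*Step 3. Updates.* Put $x_{k+1}=x_k+t_kd_k+t_k^2\tilde d_k$, choose $H_{k+1}$, increase $k$ by one and return to Step 1. □

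The vector $0$ is a Kuhn–Tucker point of $\mathrm{QP}_k(0)$ if and only if $x_k$ is one of (P). Hence the algorithm stops at $x_k$ exactly when $x_k$ is a Kuhn–Tucker point.

## 3. Global convergence

We make the same assumptions as in [11].

**H3.** For each $x\in X$, the gradients $\nabla g_j(x)$, $j\in I(x)$, are linearly independent.

**R1.** A direction from Step 1(iv) satisfies $\theta_k<0$ and $\langle\nabla g_j(x_k),d_k\rangle<0$ for all $j\in I(x_k)$.

**R1′.** Suppose Step 1(iv) is used along a subsequence converging to a point $x^*$ that is not a Kuhn–Tucker point. Then, along that subsequence, the $d_k$ are bounded and, for some $\delta>0$,

$$
\theta_k\le-\delta,\qquad \langle\nabla g_j(x_k),d_k\rangle\le-\delta\quad\forall j\in I(x^*). \tag{3.1}
$$

Given $x^*\in X$, write $I=I(x^*)$. Let $R_k$ and $R^*$ be the matrices whose columns are $\nabla g_j(x_k)$ and $\nabla g_j(x^*)$, $j\in I$, respectively. The set $I$ may be empty.

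**Lemma 3.1.** *Let $p_k$ be a Kuhn–Tucker point of $\mathrm{QP}_k(\eta_k)$. Suppose that, along a subsequence, $x_k\to x^*$ and $p_k$, $H_kp_k$, $\eta_k$ tend to zero. Then $x^*$ is a Kuhn–Tucker point of* (P). *Along the subsequence, the multipliers of $p_k$ eventually vanish outside $I$, and they converge to the multiplier of $x^*$.*

*Proof.* Constraints outside $I$ are eventually inactive at $p_k$. The remaining multipliers $\lambda_k\ge0$ then satisfy
$$
R_k\lambda_k=-\nabla f(x_k)-H_kp_k\to-\nabla f(x^*).
$$
Since $R_k\to R^*$, which has full column rank, $\lambda_k$ converges to a vector $\mu^*\ge0$ with $\nabla f(x^*)+R^*\mu^*=0$. □

**Lemma 3.2.** *Given $x^*\in X$ and $\delta,C>0$, there is $r\in(0,1]$ with the following property. If $x_k\in X$, $|x_k-x^*|\le r$, $|\tilde d_k|\le|d_k|\le C$ and* (3.1) *holds, then* (2.1) *and* (2.2) *hold for all $t\in(0,r]$. In particular, $t_k\ge\beta r$.*

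*Proof.* By the mean value theorem and continuity of the gradients at $x^*$, we can choose $r$ so small that, for each $h\in\{f,g_1,\dots,g_m\}$ and $t\in(0,r]$,
$$
h(x_k+td_k+t^2\tilde d_k)\le h(x_k)+t\langle\nabla h(x_k),d_k\rangle+(1-\alpha)\delta t .
$$
With (3.1), this gives (2.1) and the constraints in $I$. The other constraints hold near $x^*$, so it suffices to decrease $r$. □

At every iteration that reaches Step 2, (3.1) holds with $x^*=x_k$ for some $\delta>0$. This follows from R1, or from Step 1(ii) since $d_k^0\ne0$. Thus the line search terminates, $x_{k+1}\in X$ and $f(x_{k+1})<f(x_k)$.

**Theorem 3.3.** *Assume* H1–H3, R1 *and* R1′. *Then either Algorithm* A *stops at a Kuhn–Tucker point of* (P), *or it generates an infinite sequence all of whose accumulation points are Kuhn–Tucker points.*

*Proof.* Suppose $x_k\to x^*$ along a subsequence, and $x^*$ is not a Kuhn–Tucker point. After a further extraction, one of the following holds on the whole subsequence:

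(a) Step 1(iv) is used;

(b) Step 1(iv) is not used, and $|d_k^0|\ge c$ for some $c>0$;

(c) Step 1(iv) is not used, and $d_k^0\to0$.

In case (c), the test in Step 1(i) gives $H_kd_k^0\to0$, and Lemma 3.1 yields a contradiction.

In case (b), Step 1(ii) gives $|d_k|\le M$, $\theta_k\le-c^\kappa$ and
$$
\langle\nabla g_j(x_k),d_k\rangle\le-c^\nu-g_j(x_k)\to-c^\nu,\qquad j\in I.
$$
So the $d_k$ are bounded and eventually satisfy (3.1) for some $\delta>0$. In case (a) the same is true by R1′. By Lemma 3.2, $f(x_{k+1})\le f(x_k)-\alpha\beta r\delta$ for infinitely many $k$. This is impossible, because $f(x_k)$ decreases to $f(x^*)$. □

## 4. Rate of convergence

Suppose that the algorithm generates an infinite sequence with an accumulation point $x^*$. By Theorem 3.3, $x^*$ is a Kuhn–Tucker point. In particular $e_k=x_k-x^*\neq0$ for all $k$, since the algorithm does not stop. Let $\mu^*=(\mu_j^*)_{j\in I}$ be the multiplier of $x^*$, let $g_I=(g_j)_{j\in I}$, and put

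$$
\ell(x)=f(x)+\langle\mu^*,g_I(x)\rangle,\qquad T=\{p:\ R^{*T}p=0\}.
$$

We add three hypotheses.

**H2′.** The functions $f,g_1,\dots,g_m$ are twice continuously differentiable.

**H4.** $\mu_j^*>0$ for all $j\in I$, and $W=\nabla^2\ell(x^*)$ is positive definite on $T$.

**H5.** The sequence $\{H_k\}$ is bounded, and $\langle p,H_kp'\rangle\to\langle p,Wp'\rangle$ for all $p,p'\in T$.

These follow from the hypotheses of [11, Thm. 4.9]. In particular, H5 holds when $H_k$ converges to a matrix satisfying [11, (4.1)].

For $x\in X$ define

$$
u(x)=-\langle\mu^*,g_I(x)\rangle\ge0,\qquad \sigma(x)=u(x)+|x-x^*|^2 .
$$

Since $\mu^*>0$ and $g_I(x)\le0$, we have $g_I(x)=O(u(x))$ on $X$. Also $f=\ell+u$ and $\nabla\ell(x^*)=0$, so as $e=x-x^*\to0$,

$$
f(x)-f(x^*)=u(x)+\tfrac12\langle e,We\rangle+o(|e|^2),\qquad \nabla\ell(x)=We+o(|e|). \tag{4.1}
$$

We first solve the subproblems near $x^*$. In Lemma 4.1 and in the proof of Proposition 4.2, $d_k^0,d_k,\tilde d_k,\theta_k$ denote what Step 1(i)–(iii) would produce if its tests were ignored, and $y_k=x_k+d_k+\tilde d_k$. With $\mathbf 1$ the vector of ones, consider the linear system

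$$
A_k\begin{pmatrix}p\\ \lambda-\mu^*\end{pmatrix}=-\begin{pmatrix}\nabla\ell(x_k)\\ g_I(x_k)+\eta_k\mathbf 1\end{pmatrix},\qquad A_k=\begin{pmatrix}H_k&R_k\\R_k^T&0\end{pmatrix}. \tag{4.2}
$$

It says that $H_kp+\nabla f(x_k)+R_k\lambda=0$ and that the constraints of $\mathrm{QP}_k(\eta_k)$ indexed by $I$ are active at $p$.

**Lemma 4.1.** *Consider a subsequence along which $x_k\to x^*$ and $H_k$ converges, say to $H^*$. Along it, $A_k$ has a nonsingular limit, and the following hold for large $k$.*

(i) *The vectors $d_k^0$ and $d_k$ exist and are unique. They are the $p$-components of the solutions of* (4.2) *for $\eta_k=0$ and $\eta_k=|d_k^0|^\nu$, respectively, and $I_k=I$.*

(ii) *The vector $\tilde d_k$ exists, and*
$$
d_k^0=O(|e_k|),\qquad d_k=d_k^0+O(|d_k^0|^\nu),\qquad \tilde d_k=O(|d_k^0|^2).
$$

(iii) *$y_k\in X$ and $u(y_k)=O(|e_k|^\tau)$.*

*Proof.* If $H^*p+R^*\lambda=0$ and $p\in T$, then H5 gives $\langle p,Wp\rangle=\langle p,H^*p\rangle=0$. Hence $p=0$ by H4, and $\lambda=0$ by H3. So the limit of $A_k$ is nonsingular, and $A_k^{-1}$ is bounded for large $k$.

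(i) Let $0\le\eta_k\to0$. The solution $(p_k,\lambda_k)$ of (4.2) tends to $(0,\mu^*)$. For large $k$, therefore, $\lambda_k>0$ and the constraints outside $I$ hold strictly. Thus $p_k$ is a Kuhn–Tucker point of $\mathrm{QP}_k(\eta_k)$ with active set $I$.

Suppose that for infinitely many $k$ there were another Kuhn–Tucker point $p_k'$ with $|p_k'|\le|p_k|$. By Lemma 3.1, its multipliers would eventually be zero outside $I$ and positive on $I$. Then $p_k'$ would also solve (4.2), a contradiction. So $p_k$ is the unique Kuhn–Tucker point of least norm. Apply this first with $\eta_k=0$, and then with $\eta_k=|d_k^0|^\nu$.

(ii) For $\eta_k=0$ the right-hand side of (4.2) is $O(|e_k|)$, which gives the first estimate. Subtracting the two systems gives the second. Next,
$$
g_I(x_k+d_k)=-|d_k^0|^\nu\mathbf 1+O(|d_k|^2)=O(|d_k^0|^2),
$$
so that
$$
\tilde d_k=-R_k(R_k^TR_k)^{-1}\bigl(g_I(x_k+d_k)+|d_k^0|^\tau\mathbf 1\bigr)=O(|d_k^0|^2).
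$$

(iii) The gradients are locally Lipschitz. Hence, for $j\in I$,
$$
g_j(y_k)=g_j(x_k+d_k)+\langle\nabla g_j(x_k),\tilde d_k\rangle+O(|d_k^0|\,|\tilde d_k|)=-|d_k^0|^\tau+O(|d_k^0|^3).
$$
This is $O(|e_k|^\tau)$, and it is eventually negative because $\tau<3$ and $d_k^0\neq0$. The other constraints hold because $y_k\to x^*$. □

The next proposition contains the main computation.

**Proposition 4.2.** *Along any subsequence converging to $x^*$, the direction eventually comes from Step* 1(i)–(iii), *eventually $t_k=1$, and*

$$
\sigma(x_{k+1})=o(\sigma(x_k)),\qquad \sigma(x_{k+1})=O(|e_k|^2),\qquad f(x_{k+1})-f(x^*)=o\bigl(f(x_k)-f(x^*)\bigr). \tag{4.3}
$$

*Proof.* It suffices to show that every such subsequence has a further subsequence on which the assertions hold. Put $\varepsilon_k=\sqrt{\sigma(x_k)}$, so that $0<|e_k|\le\varepsilon_k\to0$. By compactness we may assume that

$$
H_k\to H^*,\qquad e_k/\varepsilon_k\to z,\qquad u(x_k)/\varepsilon_k^2\to w,\qquad\text{with } w\ge0,\quad w+|z|^2=1 .
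$$

We have $g_I(x_k)=O(u(x_k))=O(\varepsilon_k^2)$. Dividing $g_I(x_k)=R^{*T}e_k+o(|e_k|)$ by $\varepsilon_k$ therefore shows that $z\in T$. By H4, the number $q=\langle z,Wz\rangle$ satisfies

$$
q\ge0,\qquad w+q>0 .
$$

*The step cancels the error.* Take $\eta_k=|d_k^0|^\nu=o(\varepsilon_k^2)$ in (4.2) and divide by $\varepsilon_k$. By (4.1), the right-hand side tends to $-(Wz,0)$. Since $A_k$ has a nonsingular limit, $d_k/\varepsilon_k$ converges to a vector $v$ such that

$$
v\in T,\qquad H^*v+Wz\in\operatorname{range}R^*=T^\perp .
$$

For $p=v+z\in T$, H5 now gives $\langle p,Wp\rangle=\langle p,H^*v+Wz\rangle=0$. Hence $v=-z$, and $y_k-x^*=e_k+d_k+\tilde d_k=o(\varepsilon_k)$. By Lemma 4.1, we also have $y_k-x^*=O(|e_k|)$ and $u(y_k)=O(|e_k|^\tau)$. Since $\tau>2$, it follows that

$$
\sigma(y_k)=o(\varepsilon_k^2),\qquad \sigma(y_k)=O(|e_k|^2). \tag{4.4}
$$

*The step is accepted.* By the second row of (4.2),
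$$
\theta_k=\langle\nabla\ell(x_k),d_k\rangle-\langle\mu^*,R_k^Td_k\rangle=\langle\nabla\ell(x_k),d_k\rangle-u(x_k)+O(\eta_k).
$$
Together with (4.1) and (4.4), this gives

$$
\frac{\theta_k}{\varepsilon_k^2}\to-(w+q),\qquad \frac{f(x_k)-f(x^*)}{\varepsilon_k^2}\to w+\frac q2,\qquad \frac{f(y_k)-f(x^*)}{\varepsilon_k^2}\to0 . \tag{4.5}
$$

The test on $\theta_k$ in Step 1(ii) is eventually passed, because $w+q>0$ and $\max(|d_k^0|,|d_k|)^\kappa=o(\varepsilon_k^2)$. The other tests in Step 1 are eventually passed by Lemma 4.1(ii) and the boundedness of $H_k$. For $t=1$, condition (2.2) is Lemma 4.1(iii). Condition (2.1) follows from (4.5), because

$$
w+\frac q2\ \ge\ \frac{w+q}{2}\ >\ \alpha(w+q).
$$

Thus $x_{k+1}=y_k$ for large $k$, and (4.3) follows from (4.4) and (4.5). □

**Theorem 4.3.** *Assume* H1, H2′, H3, R1 *and* R1′. *Suppose that Algorithm* A *generates an infinite sequence with an accumulation point $x^*$ for which* H4 *and* H5 *hold. Then $x_k\to x^*$. For large $k$, the direction comes from Step* 1(i)–(iii) *and $t_k=1$. Moreover,*

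$$
\lim_{k\to\infty}\frac{|x_{k+2}-x^*|}{|x_k-x^*|}=0,\qquad \lim_{k\to\infty}\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}=0 .
$$

*Proof.* There are $\delta>0$ and $k_0$ such that
$$
k\ge k_0,\quad \sigma(x_k)\le\delta\quad\Longrightarrow\quad\sigma(x_{k+1})\le\tfrac12\sigma(x_k).
$$
Otherwise some subsequence would satisfy $\sigma(x_k)\to0$, hence $x_k\to x^*$, and would contradict (4.3). Since $x^*$ is an accumulation point, $\sigma(x_k)\le\delta$ for some $k\ge k_0$. By induction $\sigma(x_k)\to0$, so $x_k\to x^*$.

Proposition 4.2 now applies to the whole sequence. It gives every assertion except the two-step rate, and for that we have

$$
|e_{k+2}|^2\le\sigma(x_{k+2})=o(\sigma(x_{k+1}))=o(|e_k|^2).\qquad\square
$$

*Remark.* Theorem 3.3 is [11, Thm. 3.3], and Theorem 4.3 contains [11, Prop. 4.8 and Thm. 4.9]. The intermediate result [11, Prop. 4.1], which derives convergence of the whole sequence from R2 in place of H5, is neither used nor reproved here.
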